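\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\tr{{\rm tr}}
\def\rank{{\rm rank}}
\def\tM{\tilde M}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The limits of iterative singular value thresholding for matrix completion at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klopp proved that a truncated version of \texttt{softImpute} completes a matrix of rank $r$ with entries bounded by $a$ at the minimax rate in Frobenius norm. Her bound does not decrease when the noise bound $b$ falls below $a$. We ask how far it improves in the entrywise $\ell_q$ losses, $q\ge1$. Let each entry of an $m\times m$ matrix be observed with probability $p\le 1/2$, and assume $pm\gtrsim\log m$, $b\le a$ and $\eps=r/(pm)\le1$. We show that the minimax rate is $b\sqrt\eps+a\eps^{1/q}$, and that with Klopp's threshold the iterates reach $\sqrt{ab\eps}+a\eps^{1/q}$. Our main result is an example showing that the geometric mean $\sqrt{ab}$ is sharp, whatever the stopping rule. It applies for large $m$ and small $p$, when $b/a$ is a suitable constant times $p$ and $p^2m\ge r\log^5m$. For every $q<2$ we also give regimes in which every threshold and every number of iterations misses the minimax rate by a power of $m$. Thus the algorithm can be tuned to be minimax at all noise levels if and only if $q\ge2$.
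\end{abstract}

\section{Introduction}

Suppose that we observe a random subset of the entries of a low rank matrix, corrupted by noise, and want to estimate the whole matrix. Singular value thresholding is among the most widely used tools for this problem. It can be applied once to the zero-filled data \cite{KLT,Klopp_rank,Chatterjee}, or repeatedly, as in the \texttt{softImpute} algorithm of Mazumder et al \cite{MHT}, which solves the nuclear-norm penalized least squares problem.

Klopp \cite{Klopp} added a truncation step and a stopping rule to \texttt{softImpute}. Let $M_0$ be an $m\times m$ matrix of rank $r$ with entries bounded by $a$. Let the noise be bounded by $b$, and let each entry be observed with probability $p$. She proved that the output satisfies
\begin{equation}\label{klopp}
\frac{\|\hat M-M_0\|_2}{m}\lesssim (a\vee b)\sqrt\eps,\qquad \eps=\frac r{pm},
\end{equation}
with no logarithmic factor. Her minimax lower bound has the same dependence on $\eps$, but it contains the minimum of $a$ and the noise level.

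Two questions remain when the noise is small. The first is whether $a\vee b$ can be replaced by $b$. The second is what iterating gains. The better practical behaviour of iterative methods is a main motivation of \cite{Klopp}, yet under uniform sampling \eqref{klopp} is of the same order as the bounds for one-step methods.

The Frobenius loss cannot separate the methods here, because a fraction $\eps$ of the entries may be impossible to recover, and these alone cost $a\sqrt\eps$. The mean absolute error, the other usual criterion in collaborative filtering, charges only $a\eps$ for them. We therefore study the whole scale of entrywise $\ell_q$ losses.

\subsection{Contributions and Related Work}

We work with uniform sampling, $b\le a$, $p\le 1/2$, $\eps\le1$ and $pm\gtrsim \log m$. For the mean absolute error our results are as follows.

\begin{center}
\begin{tabular}{lll}
one-step thresholding & $\gtrsim a\sqrt\eps$ & Proposition \ref{onestep} ($r=1$, $p^2m\ge1$)\\[2pt]
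the iteration of \cite{Klopp} & $\lesssim\sqrt{ab\eps}+a\eps$ & Theorem \ref{upper}\\[2pt]
minimax rate & $\asymp b\sqrt\eps+a\eps$ & Theorem \ref{minimax}
\end{tabular}
\end{center}

The main contribution is a pair of lower bounds for the algorithm. Theorem \ref{sharp} shows that the middle line is sharp at every iteration when $b/a$ is a suitable constant times $p$, provided that $p$ is small and $p^2m\ge r\log^5m$. For example, if $r=1$, $p=m^{-1/3}$ and $a$ is a suitable constant times $bm^{1/3}$, the three lines are $b$, $bm^{-1/6}$ and $bm^{-1/3}$. Iterating gains exactly half of the available exponent.

Theorem \ref{alllambda} shows that tuning does not close the gap. For rank one, small $p\ge m^{-1/4}$ and $b\lesssim ap^{7/6}$, the worst-case error is at least of order $p^{-1/6}b\sqrt\eps$ for every threshold and every number of iterations. For the nuclear-norm estimator itself, when $p\ge m^{-1/6}$ and $b\lesssim ap^{5/2}$, it is at least of order $p^{-1/2}b\sqrt\eps$ for every penalty. It follows that the minimax optimality proved in \cite{Klopp} extends to $\ell_q$ exactly when $q\ge2$ (Corollary \ref{iff}).

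The examples rest on the following mechanism. Let about $r/p$ rows of $M_0$ carry a large signal. Thresholding fails to complete these rows, and returns about $r/p$ linearly independent vectors for them. Adding an element of their span to any other row increases the nuclear norm only to second order. So every other row regresses its noise on $r/p$ directions instead of $r$. A failure on a vanishing fraction of the rows multiplies the variance in the rest of the matrix by $1/p$.

The upper bounds of \cite{KLT,NW,Klopp_general} for bounded matrices concern the squared loss and depend on the larger of the signal and noise levels. So do the recent logarithm-free bounds of Liu and Weng \cite{LiuWeng}. Ma and Wu \cite{MaWu} give lower bounds for unitarily invariant norms, which do not include $\ell_q$ for $q\neq2$. For incoherent, well conditioned matrices, Chen et al \cite{CCFMY} prove that the nuclear-norm estimator has error proportional to the noise, also entrywise. The recent work on exact recovery \cite{Hariri,Yan} also assumes incoherence. Without incoherence, Kelner et al \cite{Kelner} complete $99\%$ of the rows and columns by a non-convex method, with an error of the order of the Frobenius norm of the noise. Our examples show that, for the nuclear norm, the effect of coherent rows is not confined to those rows. Krahmer and St\"oger \cite{KS} proved that nuclear-norm minimization amplifies adversarial noise, whereas our noise is i.i.d. Lower bounds valid for every tuning parameter were obtained in sparse regression by Zhang et al \cite{ZWJ}. We know of no earlier sharp $\ell_q$ rate, $q<2$, for this class at low noise, either minimax or for the algorithm.

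\subsection{Organisation of the paper}
Section \ref{prelim} contains the model and the notation. Section \ref{algo} recalls the algorithm and gives upper and lower bounds on its error. Section \ref{secminimax} determines the minimax rate. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Model and sampling scheme}
The unknown matrix $M_0$ belongs to
$$\mathcal A(r,a)=\{A\in\R^{m\times m}:\ \rank(A)\le r,\ \|A\|_\infty\le a\},\qquad r\ge1 .$$
Let $\eta=(\eta_{ij})$ have independent Bernoulli$(p)$ entries, and let $\Omega=\{(i,j):\eta_{ij}=1\}$. We observe $\Omega$ and the matrix $Y$ with entries $\eta_{ij}\big((M_0)_{ij}+\xi_{ij}\big)$.

\begin{Assumption}\label{A1}
The $\xi_{ij}$ are i.i.d., centered and independent of $\eta$, and $|\xi_{ij}|\le b$.
\end{Assumption}
\begin{Assumption}\label{A2}
We have $m\ge2$, $0<b\le a$, $p\le1/2$, $\eps=r/(pm)\le1$ and $pm\ge C_0\log m$, where $C_0$ is a large absolute constant.
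\end{Assumption}

Both assumptions are in force throughout. For $1\le q<\infty$ we put
$$|A|_q=\Big(\frac1{m^2}\sum_{i,j}|A_{ij}|^q\Big)^{1/q},\qquad \mathcal R_q(\hat M)=\sup\big(\bE|\hat M-M_0|_q^q\big)^{1/q}.$$
The supremum is over $M_0\in\mathcal A(r,a)$ and over the noise laws in Assumption \ref{A1}. Since $|A|_q\ge|A|_1$, a lower bound for $q=1$ holds for every $q$.

\subsection{Notation}
\begin{itemize}
\item $\|A\|_2$, $\|A\|$, $\|A\|_*$ and $\|A\|_\infty$ are the Frobenius, operator, nuclear and entrywise maximum norms.
\item $A_\Omega$ agrees with $A$ on $\Omega$ and vanishes on its complement $\bar\Omega$. We write $\Sigma=(\xi_{ij})_\Omega$.
\item $S_\lambda$ is soft thresholding of the singular values at $\lambda$. The map $T_a$ truncates each entry to $[-a,a]$.
\item The penalized criterion is $F(A)=\frac12\|(Y-A)_\Omega\|_2^2+\lambda\|A\|_*$.
\item $C$ and $c$ are positive constants that may change from line to line. They are absolute, except that they may depend on $q$ in bounds on $|\cdot|_q$ or $\mathcal R_q$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.
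\end{itemize}

\section{The Singular Value Thresholding Algorithm}\label{algo}
\subsection{Algorithm}
Algorithm 1 of \cite{Klopp} starts from $M^0=\tM^0=0$ and computes
\begin{equation}\label{iter}
\tM^{t}=S_\lambda\big(Y+M^{t-1}_{\bar\Omega}\big),\qquad M^t=T_a\tM^t .
\end{equation}
It returns $\tM^t$ at the first $t$ for which
\begin{equation}\label{stop}
\|(\tM^t-M^{t-1})_{\bar\Omega}\|<\lambda/3\quad\text{and}\quad\|\tM^t-M^{t-1}\|_\infty<a .
\end{equation}
The threshold used there for uniform sampling is $\lambda_0=18b\sqrt{2pm}$.

We do not assume that \eqref{stop} is ever met. We state the lower bounds for $M^t$. They then hold for $\tM^t$, since truncation reduces the error in each entry. Their proofs also cover the original \texttt{softImpute}, where $T_a$ is omitted.

The following is a variant of the usual proximal gradient inequality \cite{BT}. Only the unobserved entries of $A$ appear in its last term, which matters for our examples.

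\begin{lemma}\label{descent}
If $\|A\|_\infty\le a$, then for all $t\ge1$
$$F(\tM^t)+\frac12\|(\tM^t-M^t)_{\bar\Omega}\|_2^2+\frac1{2t}\|\tM^t-A\|_2^2\le F(A)+\frac1{2t}\|A_{\bar\Omega}\|_2^2 .$$
\end{lemma}

\subsection{Upper bound on the estimation error}
\begin{Theorem}\label{upper}
Let $q\ge1$ and $\lambda=\lambda_0$. With probability at least $1-C/m$,
$$|M^t-M_0|_q\le C\big(\sqrt{ab\eps}+a\eps^{1/q}\big)\qquad\text{for all } t\ge\frac{am}{br},$$
and the same bound holds for every $\tM^t$ that satisfies \eqref{stop}. For $t\ge am/(br)$ it also bounds $\mathcal R_q(M^t)$.
\end{Theorem}

For $q=2$ this is \eqref{klopp}. For $q<2$ and $b\ll a$ it is smaller. The stochastic terms are controlled by the next lemma, which collects standard facts.

\begin{lemma}\label{stoch}
(i) With probability at least $1-3/m$, every row and every column has between $pm/2$ and $2pm$ observed entries, $\|\eta-\bE\eta\|\le6\sqrt{pm}$, and $\|\Sigma\|\le 6b\sqrt{pm}$.

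(ii) Let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$, and let $\rho>0$. With probability at least $1-4m^{-3}$,
$$\sup_{\|A\|_*\le\rho}\Big|\sum_{i,j}(\eta_{ij}-p)\phi(A_{ij})\Big|\le C\rho\sqrt{pm}.$$
\end{lemma}

No such improvement is possible in one step, even without noise.

\begin{proposition}\label{onestep}
Let $M_0=a\mathbf 1\mathbf 1^T$, $\xi_{ij}=0$ and $p^2m\ge1$, and let $\sum_js_ju_jv_j^T$ be an SVD of $Y$. With probability $1-o(1)$, every matrix $\hat M=\sum_j\gamma_ju_jv_j^T$ satisfies $|\hat M-M_0|_1\ge ca/\sqrt{pm}$.
\end{proposition}

\subsection{Lower bounds on the estimation error}
In this section $C_1$, $m_0$ and $p_0$ are suitable positive absolute constants, and we assume that $m\ge m_0$ and $p\le p_0$.

\begin{Theorem}\label{sharp}
Let $\lambda=\lambda_0$, $p^2m\ge r\log^5m$ and $a\ge C_1b/p$. There exist $M_0\in\mathcal A(r,a)$ and a noise law satisfying Assumption \ref{A1} such that, with probability at least $0.9$,
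$$\inf_{t\ge1}|M^t-M_0|_1\ge c\,b\sqrt{\eps/p}.$$
In particular, if $a=C_1b/p$, then for all $q\ge1$ and $t\ge am/(br)$,
$$\mathcal R_q(M^t)\asymp\sqrt{ab\eps}+a\eps^{1/q}.$$
\end{Theorem}

Up to the logarithm, the condition $p^2m\ge r\log^5m$ says here that $\sqrt{ab\eps}\gtrsim a\eps$. So it covers essentially all the small ratios $b/a$ for which the geometric mean is the leading term when $q=1$. We now let the threshold vary.

\begin{Theorem}\label{alllambda}
Let $r=1$ and $\lambda>0$. In each of the following cases there exist $M_0\in\mathcal A(1,a)$ and a noise law satisfying Assumption \ref{A1} for which the conclusion holds with probability at least $0.9$.
\begin{itemize}
\item[(i)] If $p\ge m^{-1/4}$ and $a\ge C_1bp^{-7/6}$, then
$$\inf_{t\ge1}|M^t-M_0|_1\ge c\,p^{-1/6}\frac b{\sqrt{pm}} .$$
\item[(ii)] If $p\ge m^{-1/6}$ and $a\ge C_1bp^{-5/2}$, then
$$|\hat M-M_0|_1\ge c\,p^{-1/2}\frac b{\sqrt{pm}}.$$
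Here $\hat M$ is any minimizer of $F$ over $\R^{m\times m}$ or over $\{\|A\|_\infty\le a\}$, or any iterate $M^t$ with $t$ large enough.
\end{itemize}
\end{Theorem}

At $a=C_1bp^{-5/2}$ the minimax rate in (ii) is $b/\sqrt{pm}$, by Theorem \ref{minimax} below. The lower bound for the nuclear-norm estimator is what this rate becomes if only a fraction $p$ of the observations is kept.

\begin{remark}{\rm
The proof of (i) uses three models, for small, intermediate and large $\lambda$, and each bound is uniform in $\lambda$ over its range. Place the three models on the diagonal of a $3m\times3m$ matrix, with zero signal and zero noise elsewhere. The iterates are then block diagonal, and \eqref{iter} acts on each block separately. This gives one matrix of rank two for which, with probability at least $0.8$, (i) holds for all $\lambda$ and $t$ at once. So a data-driven threshold does not help either, if the noise variables are independent but not identically distributed.}
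\end{remark}

\section{Minimax bounds}\label{secminimax}
\begin{Theorem}\label{minimax}
For every $q\ge1$,
$$\inf_{\hat M}\mathcal R_q(\hat M)\asymp b\sqrt\eps+a\eps^{1/q}.$$
The rate is attained by least squares over $\mathcal A(r,a)$.
\end{Theorem}

\begin{Corollary}\label{iff}
If $q\ge2$, $\lambda=\lambda_0$ and $t\ge am/(br)$, then $\mathcal R_q(M^t)\le C\inf_{\hat M}\mathcal R_q(\hat M)$. If $1\le q<2$, there is $\beta>0$ such that for $r=1$, $p=m^{-\beta}$, $a=C_1bp^{-7/6}$ and large $m$,
$$\inf_{\lambda>0}\ \inf_{t\ge1}\ \mathcal R_q(M^t)\ge c\,m^{\beta/6}\inf_{\hat M}\mathcal R_q(\hat M).$$
\end{Corollary}

Indeed, $\sqrt{ab\eps}\le a\eps^{1/q}$ when $q\ge2$. When $q<2$, choose $\beta\le1/4$ so small that $p^{-7/6}\eps^{1/q-1/2}\le1$. The minimax rate is then $b\sqrt\eps$, and Theorem \ref{alllambda}(i) applies.

\begin{remark}{\rm
We prove that Theorem \ref{upper} is sharp for $q<2$ only along $b/a\asymp p$, and we do not determine the exact rate under the best threshold. The estimator in Theorem \ref{minimax} is not claimed to be computable in polynomial time.}
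\end{remark}

\appendix
\section{Proof of Theorem \ref{upper}}\label{appupper}
Truncated iterates have error at most $2a$, and $1/m\le\eps$. So the bound in expectation follows from the bound in probability. The case $q>2$ follows from $q=2$, because all the errors concerned are bounded by $3a$ in each entry. Let $1\le q\le2$.

1. For a matrix $D$ write $\bar D=T_{3a}D$. Apply Lemma \ref{stoch}(ii) to $(|x|\wedge3a)^q$, whose Lipschitz constant is at most $6a^{q-1}$, and to the $O(\log m)$ radii $2^ja\le 2am^2$. Use H\"older's inequality on $\Omega$, where $|\Omega|\le2pm^2$. With probability at least $1-C/m$, every $D$ with $\|D\|_*\le am^2$ then satisfies
\begin{equation}\label{transfer}
|\bar D|_q^q\le C\Big(\frac{\|D_\Omega\|_2^2}{pm^2}\Big)^{q/2}+\frac{Ca^{q-1}(\|D\|_*+a)}{\sqrt p\,m^{3/2}} .
\end{equation}
We use this for the given $q$ and for $q=2$, and we also work on the event of Lemma \ref{stoch}(i). There $\|\Sigma\|\le\lambda/3$.

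2. Let $D=\tM^t-M_0$, $y=\|\bar D\|_2$ and $z=\|D\|_*$. We claim that in both cases of the theorem
\begin{equation}\label{basic}
\|D_\Omega\|_2^2+\lambda z\le C\big(\lambda\sqrt r\,y+abrm\big).
\end{equation}
We use the standard inequality
\begin{equation}\label{decomp}
\|\tM^t\|_*-\|M_0\|_*\ge z-2\sqrt{2r}\,\|D\|_2 .
\end{equation}
It comes from splitting $D$ into a part of rank at most $2r$ and a part whose row and column spaces are orthogonal to those of $M_0$.

Suppose first that \eqref{stop} holds. Then $\|D\|_\infty\le3a$, so $\|D\|_2=y$. The matrix $\Sigma-D_\Omega+(M^{t-1}-\tM^t)_{\bar\Omega}$ is a subgradient of $\lambda\|\cdot\|_*$ at $\tM^t$. Hence $\lambda(\|\tM^t\|_*-\|M_0\|_*)\le\frac23\lambda z-\|D_\Omega\|_2^2$, and \eqref{decomp} gives \eqref{basic}.

Suppose next that $t\ge am/(br)$. Put $O=\tM^t-M^t$ and $x^2=\|D_\Omega\|_2^2+\|O_{\bar\Omega}\|_2^2$. In each entry, $|O|\le|D|$ and $|M^t-M_0|\le|\bar D|$. Therefore $\|D\|_2\le x+y$. Lemma \ref{descent} with $A=M_0$ and \eqref{decomp} yield
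$$\tfrac12x^2+\tfrac23\lambda z\le2\sqrt{2r}\,\lambda(x+y)+\tfrac12abrm .$$
Since $r\lambda^2\le Cabrm$, we get \eqref{basic} again.

3. As $y\le3am$, inequality \eqref{basic} gives $z\le Cam^{3/2}\le am^2$. (Assumption \ref{A2} forces $m$ to be large.) So \eqref{transfer} applies. Taking $q=2$ in it and using $b\le a$,
$$py^2\le C\frac ab\big(\|D_\Omega\|_2^2+\lambda z\big)+Ca^2\sqrt{pm}\le C\big(a\sqrt{rpm}\;y+a^2rm\big).$$
Thus $y\le Ca\sqrt{rm/p}$. Now \eqref{basic} gives $\|D_\Omega\|_2^2\le Cabrm$ and $z\le Car\sqrt{m/p}$. Substituting in \eqref{transfer}, we obtain $|\bar D|_q^q\le C(ab\eps)^{q/2}+Ca^q\eps$. \qed

\section{A primal and dual pair}\label{apppair}
This section is common to the proofs of Theorems \ref{sharp} and \ref{alllambda}. Let the noise take the values $\pm\sigma$ with equal probability. Assume that $\eps\log^4m\le p$ and $1\le k\le r/p$, so that $k\le m/2$. Split the rows into $I=\{1,\dots,k\}$ and the remaining set $B$, and write $A=(A_I;A_B)$ accordingly. Set
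$$\tau=\frac{\sigma k}{\sqrt{rm}}=\frac{kp}{r}\,\sigma\sqrt{\eps/p}.$$
In each example we construct, on an event determined by $\eta_I$, a $k\times m$ matrix $V$. It depends only on $\eta_I$ and vanishes outside $\Omega$. Its columns $V_j$ satisfy
\begin{equation}\label{V}
\tfrac12\mathrm{Id}\preceq VV^T\preceq\mathrm{Id},\qquad\max_j\|V_j\|_2^2\le C\eps\log m,\qquad\sum_j\|V_j\|_2^4\le Ck\eps .
\end{equation}
The next lemma describes the regression of the noise in each row of $B$ on the rows of $V$. It is proved in Appendix \ref{appreg}.

\begin{lemma}\label{reg}
There are absolute constants $\theta_0\ge18\sqrt2$ and $C_2$ with the following property. Outside an event of probability $0.03+o(1)$, whenever $V$ is defined there is a $|B|\times k$ matrix $U$ such that $H=UV$ satisfies
\begin{itemize}
\item[(a)] $(\Sigma_B-H_\Omega)V^T=0$ and $\|\Sigma\|+\|H_\Omega\|\le\frac12\theta_0\sigma\sqrt{pm}$;
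\item[(b)] $\|U\|_2^2\le C\sigma^2km/p$ and $\|H\|_\infty\le\sigma$;
\item[(c)] $\|(T_hH)_\Omega\|_2^2\ge\sigma^2km/8$, where $h=C_2\sigma\sqrt{\eps/p}$.
\end{itemize}
\end{lemma}

We work on this event and on that of Lemma \ref{stoch}(i), and we take $\lambda\ge\theta_0\sigma\sqrt{pm}$.

1. \emph{The dual point.} Let $R=(\lambda V;\ \Sigma_B-H_\Omega)$. This matrix vanishes outside $\Omega$. By (a), its two blocks have orthogonal row spaces, so $\|R\|\le\lambda$. Define
$$\Gamma(A)=\tfrac12\|(Y-A)_\Omega-R\|_2^2+\lambda\|A\|_*-\langle R,A\rangle .$$
Expanding the square shows that $\Gamma-F$ does not depend on $A$. Since $\langle R,A\rangle\le\lambda\|A\|_*$,
\begin{equation}\label{gaplow}
\Gamma(A)\ge\tfrac12\big\|\big((A-M_0)_B-H\big)_\Omega\big\|_2^2\ge0 .
\end{equation}

2. \emph{The primal point.} Suppose that $Q$ is symmetric, that $Q\succeq s\,\mathrm{Id}$ with $s>0$, and that $QV$ agrees with $(M_0)_I$ on $\Omega$. Put
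$$A^*=\big(QV;\ (M_0)_B+H\big).$$
Factorize $(Q;U)=(Q^{1/2};UQ^{-1/2})\,Q^{1/2}$ and use $\|XZ\|_*\le\frac12(\|X\|_2^2+\|Z\|_2^2)$. As $\|V\|\le1$, this gives
\begin{equation}\label{nucstar}
\|A^*\|_*\le\tr\,Q+\frac{\|U\|_2^2}{2s}+\|(M_0)_B\|_* .
\end{equation}
We have $(Y-A^*)_\Omega-R=(\Sigma_I-\lambda V;0)$, and $\langle R_B,H\rangle=0$ by (a). Therefore
\begin{equation}\label{gapup}
\Gamma(A^*)\le2k\lambda^2+\lambda\,\tr\big(Q(\mathrm{Id}-VV^T)\big)+\frac{\lambda\|U\|_2^2}{2s}+2\lambda\|(M_0)_B\|_* .
\end{equation}
Also $\|(Y-A^*)_\Omega\|\le\lambda/2$ by (a). By convexity of the quadratic part of $F$, every $A$ thus satisfies
\begin{equation}\label{nuc}
\|A\|_*\le3\|A^*\|_*+\frac2\lambda\big(F(A)-F(A^*)\big).
\end{equation}

3. \emph{A small gap forces a large error.} Assume that $\|(M_0)_B\|_\infty\le\sigma$ and $a\ge2\sigma$. Fix a deterministic radius $\rho'=o(\sigma k\sqrt{m/\eps})$. We claim that, outside a further event of probability $o(1)$ which does not depend on $\lambda$,
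\begin{equation}\label{force}
\Gamma(A)\le\frac{\sigma^2km}{100}\ \text{ and }\ \|(A-M_0)_B\|_*\le\rho'\quad\Longrightarrow\quad|T_aA-M_0|_1\ge c\tau .
\end{equation}
Let $D=(A-M_0)_B$. Since $T_h$ is $1$-Lipschitz, \eqref{gaplow} and (c) give
$$\|(T_hD)_\Omega\|_2\ge\big(8^{-1/2}-50^{-1/2}\big)\sigma\sqrt{km}\ge\tfrac15\sigma\sqrt{km}.$$
Hence $\sum_{i\in B,j}\eta_{ij}(|D_{ij}|\wedge h)\ge\sigma^2km/(25h)$. We have $\rho'\sqrt{pm}=o(\sigma^2km/h)$. So Lemma \ref{stoch}(ii), with $\phi(x)=|x|\wedge h$, yields
$$\frac1{m^2}\sum_{i\in B,\,j}\big(|D_{ij}|\wedge h\big)\ge\frac{\sigma^2k}{50\,hpm}=\frac{\tau}{50C_2}.$$
For large $m$ we have $h\le\sigma$. The error of $T_aA$ in an entry of $B$ is then at least $|D_{ij}|\wedge h$, which proves \eqref{force}.

\section{Proof of Theorem \ref{sharp}}\label{appsharp}
We prove a more general statement.

\begin{proposition}\label{flat}
There are absolute constants $\delta,c_0\in(0,1)$ such that the following holds for large $m$. Suppose that
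$$\theta\ge\theta_0,\qquad\theta^6p\le c_0,\qquad\theta^2\eps\log^4m\le p,\qquad a\ge\alpha:=\frac{\theta\sigma}{\delta p},$$
and that the noise is $\pm\sigma$. There is $M_0\in\mathcal A(r,a)$ such that, with probability at least $0.9$, for all $\lambda\in[\theta_0\sigma\sqrt{pm},\,\theta\sigma\sqrt{pm}]$ and all $t\ge1$,
$$|M^t-M_0|_1\ge c\,\theta^{-2}\sigma\sqrt{\eps/p}.$$
\end{proposition}

Taking $\theta=\theta_0$ and $\sigma=18\sqrt2\,b/\theta_0\le b$ gives the first assertion of Theorem \ref{sharp}. The second then follows from Theorems \ref{upper} and \ref{minimax}.

We use the matrix Chernoff inequality \cite{Tropp} in the following form. Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $L$, whose mean has its spectrum in $[\mu_-,\mu_+]$. For $0<u\le1$, the sum has its spectrum in $[(1-u)\mu_-,(1+u)\mu_+]$, except with probability $2k\exp(-u^2\mu_-/(3L))$.

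\begin{proof}[Proof of Proposition \ref{flat}]
We choose $\delta$ first, then $c_0$, and then let $m$ be large. In particular we require $c_0\le\delta^2$, so that $\theta\sqrt p\le\delta$. The constants $C$ below do not depend on $\delta$.

1. \emph{The matrix.} Let $k_0=\lfloor\delta^2/(\theta^2p)\rfloor\ge1$, $k=rk_0$ and $\kappa=k_0p$. Then
$$p\le\kappa,\qquad \frac{\delta^2}{2\theta^2}\le\kappa\le\frac{\delta^2}{\theta^2},\qquad\tau=\kappa\sigma\sqrt{\eps/p}.$$
It suffices to prove a lower bound of order $\tau$.

Let $m'\in(m/2,m]$ be a power of two. Let $w_1,\dots,w_r\in\R^m$ be distinct rows of a Hadamard matrix of order $m'$, padded with zeros, the first being the row of ones. The block $(M_0)_I$ consists of $k_0$ copies of each $\alpha w_g$. Every row of $(M_0)_B$ equals $\tau w_1$. Thus $M_0\in\mathcal A(r,a)$ and $\|(M_0)_B\|_*\le\tau m$.

2. \emph{The matrices $V$ and $Q$.} Let $X$ be the block $(M_0)_I$ with its unobserved entries set to zero. The eigenvalues of $\alpha^{-2}\bE XX^T$ lie between $(1-p)pm'$ and $(1+\kappa)pm'$. For $j\le m'$, the number $d_j=\alpha^{-2}\|X_j\|_2^2$ is binomial with mean $r\kappa\le r$. It exceeds $L=6r\log m$ with probability at most $m^{-4}$.

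Apply the matrix Chernoff inequality with $u=\kappa$ to the matrices $\alpha^{-2}X_jX_j^T\mathbf 1\{d_j\le L\}$. The indicators change the mean of the sum by at most $km^{-3}\le1\le\kappa pm'$ in norm. Moreover,
$$\frac{\kappa^2pm}{L}\ge\frac{c\,\delta^4}{\theta^4\eps\log m}\ge c\,\delta^2\log^3m .$$
So with probability $1-o(1)$ all $d_j$ are at most $L$, and the spectrum of $XX^T$ lies between $(1-3\kappa)\alpha^2pm'$ and $(1+3\kappa)\alpha^2pm'$. Put
$$s=\|X\|\asymp\alpha\sqrt{pm},\qquad V=X/s,\qquad Q=s\,\mathrm{Id}.$$
Then $(1-6\kappa)\mathrm{Id}\preceq VV^T\preceq\mathrm{Id}$ and $\|V_j\|_2^2\le Cd_j/(pm)$. Also $\bE d_j^2\le r\kappa+r^2\kappa^2\le2rkp$. By Markov's inequality, \eqref{V} holds with probability $0.99-o(1)$. From now on we work on the events of Appendix \ref{apppair}. None of them depends on $\lambda$, and together they have probability at least $0.9$.

3. \emph{Bounds along the path.} After division by $\sigma^2km$, the four terms in \eqref{gapup} are at most
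$$2\theta^2p,\qquad C\kappa\theta^2/\delta,\qquad C\theta\sigma/(\alpha p),\qquad2\theta\sqrt{p/r}.$$
Hence $\Gamma(A^*)\le C\delta\sigma^2km$. Let $\rho=\alpha k\sqrt{pm}$. Since $\alpha\ge\sigma/p$, we have $\tau m\le\rho$, and \eqref{nucstar} gives $\|A^*\|_*\le C\rho$. By (b), $\|A^*\|_\infty\le a$. The block $A^*_I=X$ vanishes outside $\Omega$, so
$$\|A^*_{\bar\Omega}\|_2^2\le\|A^*_B\|_2^2\le2\tau^2m^2+2\|U\|_2^2\le C\sigma^2km/p .$$
Apply Lemma \ref{descent} with $A=A^*$. Using \eqref{nuc}, and $F(\tM^t)-F(A^*)\ge-\Gamma(A^*)$, we get for all $t\ge1$
\begin{align}
\Gamma(\tM^t)&\le C\Big(\delta+\frac1{pt}\Big)\sigma^2km,\label{p1}\\
\|\tM^t\|_*&\le C\rho\Big(1+\frac1{pt}\Big),\label{p2}\\
\|\tM^t_B\|_2^2&\le C(1+\delta pt)\,\sigma^2km/p.\label{p3}
\end{align}

4. \emph{Late iterates.} Let $t\ge T=1/(\delta p)$. We now fix $\delta$ so that the right side of \eqref{p1} is at most $\sigma^2km/100$ for these $t$. By \eqref{p2}, $\|(\tM^t-M_0)_B\|_*\le C\rho$. Furthermore
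$$\frac{\rho}{\sigma k\sqrt{m/\eps}}=\frac\theta\delta\sqrt{\eps/p}=o(1).$$
So \eqref{force} gives $|M^t-M_0|_1\ge c\tau$.

5. \emph{Early iterates.} For $t\le T$ we show that the weak signal in $B$ has not yet been fitted. Let $J$ be the indicator matrix of $B\times\{1,\dots,m'\}$, and let $g_t=\langle J,M_0-\tM^t\rangle$. Then $g_0\ge\tau m^2/4$. Put $O^t=\tM^t-M^t$. By \eqref{iter}, for some $G$ with $\|G\|\le1$,
$$M_0-\tM^{t+1}=(M_0-\tM^t)_{\bar\Omega}+O^t_{\bar\Omega}-\Sigma+\lambda G .$$
For any $D$, the entrywise product $J\circ D$ is a submatrix of $D_B$ padded with zeros, and
$$\langle J,D_{\bar\Omega}\rangle=(1-p)\langle J,D\rangle-\langle\eta-\bE\eta,\,J\circ D\rangle.$$
Since $\|J\|_*\le m$ and $\|\Sigma\|\le\lambda$, it follows that $g_{t+1}\ge(1-p)g_t-e_t$, where
$$e_t=6\sqrt{pm}\,\big(\|\tM^t\|_*+\tau m\big)+\sum_{i\in B,\,j}|O^t_{ij}|+2\lambda m .$$
We have $|O^t_{ij}|\le(\tM^t_{ij})^2/a$ and $a\ge\sigma/p$. By \eqref{p3}, the middle term is thus at most $C\sigma km$ for $t\le T$. Summing, with \eqref{p2} for the first term, and dividing by $\tau m^2=\sigma km^{3/2}/\sqrt r$, we obtain
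$$\frac1{\tau m^2}\sum_{0\le t\le T}e_t\le\frac{C\theta}{\delta^2}\sqrt{\eps/p}\,\log m+\frac C\delta\sqrt{\eps/p}+\frac{C\theta^3\sqrt p}{\delta^3}\le o(1)+\frac{C\sqrt{c_0}}{\delta^3}.$$
Choose $c_0$ so that this is at most $e^{-2/\delta}/8$ for large $m$. For $t\le T$ we have $(1-p)^t\ge e^{-2/\delta}$, and therefore
$$m^2|M^t-M_0|_1\ge g_t-\sum_{i\in B,\,j}|O^t_{ij}|\ge(1-p)^tg_0-\sum_{0\le t'\le t}e_{t'}\ge\frac{e^{-2/\delta}}8\,\tau m^2 .\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{alllambda}}
Let $\sigma=b/(100\,\theta_0)$. In case (i) let $\theta=(c_0/p)^{1/6}$. In case (ii) let $\theta=(\delta_1/p)^{1/2}$, where $\delta_1$ is a small absolute constant fixed in step 4. For $p_0$ small we have $\theta\ge\theta_0$. The bound to be proved is $c\,\theta\sigma/\sqrt{pm}$ in both cases. We work on the event of Lemma \ref{stoch}(i).

1. \emph{Small thresholds: $\lambda\le\theta_0\sigma\sqrt{pm}=b\sqrt{pm}/100$.} Take $M_0=0$ and noise $\pm b$. Let $A$ be a minimizer as in (ii), or an iterate $\tM^t$. Then $F(A)\le F(Y)$; for iterates this is Lemma \ref{descent}, because $Y_{\bar\Omega}=0$. Hence
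$$\|(Y-A)_\Omega\|_2^2\le2\lambda\sqrt m\,\|Y\|_2\le0.03\,b^2pm^2 .$$
At most $0.12\,pm^2$ observed entries have $|Y_{ij}-A_{ij}|>b/2$. So at least $pm^2/4$ entries have $|A_{ij}|\ge b/2$, and $|T_aA|_1\ge pb/8$. As $p\ge m^{-1/4}$, this is at least $b/(8p\sqrt m)$, which suffices in both cases.

2. \emph{Large thresholds: $\lambda\ge\theta\sigma\sqrt{pm}$.} Take zero noise, and let every entry of $M_0$ equal $\theta\sigma/(3\sqrt{pm})$. Since $\|\eta\|\le2pm$, we have $\|Y\|<\lambda$. All iterates are zero, and zero is the only minimizer of $F$. The error is $\theta\sigma/(3\sqrt{pm})$.

3. \emph{Intermediate thresholds in case (i).} The hypotheses of Proposition \ref{flat} hold with $r=1$. It gives an error of at least $c\,\theta^{-2}\sigma/(p\sqrt m)\ge cbp^{-2/3}m^{-1/2}$, as required.

4. \emph{Intermediate thresholds in case (ii).} We use a matrix of rank one that has an explicit minimum nuclear norm completion of rank about $1/(4p)$. Let the noise be $\pm\sigma$, and put
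$$k=\Big\lfloor\frac1{4p}\Big\rfloor,\qquad\alpha=\frac{\theta\sigma}{\delta_1p^2},\qquad u_l=\frac{\alpha l}k\quad(1\le l\le k).$$
Row $l\le k$ of $M_0$ is constant and equal to $u_l$. All other rows are zero. For $C_1$ large we have $2\alpha\le a$.

Let $N_l$ be the set of columns whose last observed entry in $I$ lies in row $l$. These sets are disjoint, and $n_l=|N_l|$ is binomial with mean $mp(1-p)^{k-l}\in[\frac34pm,pm]$. As $p^3m\ge\sqrt m$, with probability $1-o(1)$ each $n_l$ is within a factor $1\pm p/2$ of its mean. Then
$$pm/2\le n_l\le2pm,\qquad n_l/n_{l-1}\le1+4p\le1+1/k .$$
Let row $l$ of $V$ be $\mathbf 1_{N_l}/\sqrt{n_l}$. Then $VV^T=\mathrm{Id}$ and \eqref{V} holds. Define
$$Q_{ll'}=u_{l\wedge l'}\sqrt{n_{l\vee l'}}=\sqrt{n_ln_{l'}}\;\omega_{l\wedge l'},\qquad\text{where }\omega_l=u_l/\sqrt{n_l},\quad\omega_0=0 .$$
If $j\in N_l$ and $(l',j)$ is observed with $l'\le k$, then $l'\le l$, so $(QV)_{l'j}=Q_{l'l}/\sqrt{n_l}=u_{l'}$. Columns outside the sets $N_l$ have no observed entry in $I$. Thus $QV$ agrees with $(M_0)_I$ on $\Omega$. Also $\|QV\|_\infty\le2\alpha$, so $\|A^*\|_\infty\le a$.

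The bound on $n_l/n_{l-1}$ gives $\omega_l-\omega_{l-1}\ge\alpha/(2k\sqrt{n_l})$. For $x\in\R^k$,
$$\sum_{l,l'}\omega_{l\wedge l'}x_lx_{l'}=\sum_l(\omega_l-\omega_{l-1})\Big(\sum_{l'\ge l}x_{l'}\Big)^2\ge\frac14\min_l(\omega_l-\omega_{l-1})\,\|x\|_2^2 .$$
Hence $Q\succeq s\,\mathrm{Id}$ with $s=c\,\alpha p\sqrt{pm}$. The second and fourth terms in \eqref{gapup} vanish, and
$$\Gamma(A^*)\le C\Big(\theta^2p+\frac{\theta\sigma}{\alpha p^2}\Big)\sigma^2km\le C\delta_1\sigma^2km .$$
With $\rho=\alpha k\sqrt{pm}$, inequality \eqref{nucstar} gives $\|A^*\|_*\le C\rho$.

Now let $A$ be any matrix with $F(A)\le F(A^*)+\delta_1\sigma^2km$. This includes the minimizers in (ii) and, by Lemma \ref{descent}, all $\tM^t$ with $t$ large. Fix $\delta_1$ so that $\Gamma(A)\le\sigma^2km/100$ for all such $A$. By \eqref{nuc}, $\|A\|_*\le C\rho$. Since $p\ge m^{-1/6}$,
$$\frac{\rho}{\sigma k\sqrt{m/\eps}}=\frac{\alpha}{\sigma\sqrt m}=\frac1{\sqrt{\delta_1p^5m}}=o(1).$$
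So \eqref{force} gives $|T_aA-M_0|_1\ge c\sigma k/\sqrt m\ge cb/(p\sqrt m)$. \qed

\section{Proof of Theorem \ref{minimax}}
1. \emph{The term $a\eps^{1/q}$ of the lower bound.} We repeat rows $1/p$ times, as Chatterjee does in \cite{Chatterjee}. Take zero noise and $r$ disjoint groups of $g=\lfloor1/p\rfloor$ rows. In each group and each column, give all $g$ entries the same random value $\pm a$, independently over groups and columns. The other rows are zero. With probability $(1-p)^g\ge1/4$, none of these $g$ entries is observed. Each of them then has conditional expected loss at least $a^q$. Thus $\mathcal R_q^q\ge a^qrg/(4m)\ge a^q\eps/8$.

2. \emph{The term $b\sqrt\eps$ of the lower bound.} Use the same construction with $g=\lfloor m/r\rfloor$ and values $\pm\nu$, where $\nu=b\sqrt\eps/4$. Let the noise have density $f(x)=b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$. Then
$$\int\big(\sqrt{f(x-\nu)}-\sqrt{f(x+\nu)}\big)^2dx\le4\nu^2\int\big((\sqrt f)'\big)^2=\frac{\pi^2\nu^2}{b^2}.$$
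For one group and one column, the squared Hellinger distance between the two possible laws of the data is at most $gp\pi^2\nu^2/b^2\le\pi^2/16$. Their total variation distance is therefore less than $0.8$. So each of the $rgm\ge m^2/2$ nonzero entries has expected absolute error at least $\nu/10$.

3. \emph{An entropy bound.} Fix $\Omega$, and let $\mathcal S$ be the set of matrices $D_\Omega$ with $\rank(D)\le2r$ and $\|D_\Omega\|_2=1$. We bound its entropy by Dudley's random separation argument \cite{Dudley} and Warren's theorem \cite{Warren}; the latter was applied to low rank matrices in \cite{SAJ}. Warren's theorem states that $n\ge N$ polynomials of degree at most two in $N$ variables take at most $(8en/N)^N$ sign vectors in $\{\pm1\}^n$.

Take $P$ points of $\mathcal S$ at mutual distance at least $u\le1$. A uniformly random hyperplane through the origin separates two of them with probability at least $u/\pi$. By the union bound, there are $n=N+\lceil2\pi u^{-1}\log P\rceil$ hyperplanes that give them distinct sign vectors. A linear form in $D_\Omega$ is a quadratic polynomial in the $N=4rm$ entries of a factorization of $D$. Hence $P\le(8en/N)^N$, which implies $\log P\le Crm\log(2/u)$. Dudley's entropy bound, in its tail form \cite[Theorem 8.1.6]{Vershynin}, now gives
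$$\sup_{X\in\mathcal S}\langle\Sigma,X\rangle\le Cb\sqrt{rm}$$
with probability at least $1-2e^{-m}$.

4. \emph{The upper bound.} Let $\hat M$ minimize $\|(Y-A)_\Omega\|_2$ over $\mathcal A(r,a)$, and let $D=\hat M-M_0$. Then $\|D_\Omega\|_2^2\le2\langle\Sigma,D_\Omega\rangle$, so step 3 gives $\|D_\Omega\|_2^2\le Cb^2rm$. Also $\bar D=D$ and $\|D\|_*\le\sqrt{2r}\|D\|_2\le am^2$. Inequality \eqref{transfer} with $q=2$ gives $\|D\|_2\le Ca\sqrt{rm/p}$, and hence $\|D\|_*\le Car\sqrt{m/p}$. For $q\le2$, a second use of \eqref{transfer} gives $|D|_q^q\le C(b^2\eps)^{q/2}+Ca^q\eps$. The case $q>2$ and the passage to expectations are handled as in Appendix \ref{appupper}. \qed

\section{Proof of Lemma \ref{reg}}\label{appreg}
For $i\in B$ let $G_i=\sum_j\eta_{ij}V_jV_j^T$. Given $\eta_I$, its mean is $pVV^T$. By \eqref{V}, its summands have norm at most $C\eps\log m\le Cp/\log^3m$. By the matrix Chernoff inequality, $G_i\succeq(p/4)\,\mathrm{Id}$ for all $i\in B$, except with probability $o(1)$. Condition on an $\eta$ for which this holds and for which every row and column has at most $2pm$ observed entries.

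Let row $i$ of $U$ be $G_i^{-1}\sum_j\eta_{ij}\xi_{ij}V_j$. The normal equations give $(\Sigma_B-H_\Omega)V^T=0$. Moreover $H_\Omega=\mathcal P\Sigma_B$, where $\mathcal P$ is an orthogonal projection of rank $k|B|$ on the space of $|B|\times m$ matrices supported by $\Omega$.

(a) Let $Z$ be a standard Gaussian element of that space. We have $\bE(Z\mid{\rm sign}\,Z)=\sqrt{2/\pi}\,{\rm sign}\,Z$ and $\bE(Z\mid\mathcal PZ)=\mathcal PZ$. Two applications of Jensen's inequality give
$$\bE\|H_\Omega\|\le\sqrt{\pi/2}\;\sigma\,\bE\|\mathcal PZ\|\le\sqrt{\pi/2}\;\sigma\,\bE\|Z\|.$$
By \cite[Theorem 3.1]{BvH}, $\bE\|Z\|$ is at most a constant times $\sqrt{\log m}$ plus the square root of the largest number of observed entries in a row or column. So $\bE\|H_\Omega\|\le C\sigma\sqrt{pm}$. Markov's inequality at level $0.01$ and Lemma \ref{stoch}(i), with $\sigma$ in place of $b$, prove (a).

(b) We have $\bE\|U\|_2^2=\sigma^2\sum_i\tr\,G_i^{-1}\le4\sigma^2km/p$, and we apply Markov's inequality at level $0.01$. Each $H_{ij}$ is a Rademacher sum with variance
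$$\sigma^2V_j^TG_i^{-1}V_j\le4\sigma^2\|V_j\|_2^2/p\le C\sigma^2/\log^3m .$$
Hoeffding's inequality and the union bound give $\|H\|_\infty\le\sigma$ with probability $1-o(1)$.

(c) The quadratic form $\|\mathcal P\Sigma_B\|_2^2$ has mean $\sigma^2k|B|$ and variance at most $2\sigma^4k|B|$. So it is at least $\sigma^2km/4$ with probability $1-o(1)$. By the variance bound in (b) and by \eqref{V},
$$\bE\|(H\circ H)_\Omega\|_2^2\le\frac{48\sigma^4}{p^2}\,2pm\sum_j\|V_j\|_2^4\le\frac{C\sigma^4km\eps}p .$$
If $C_2$ is large, then $h^{-2}\|(H\circ H)_\Omega\|_2^2\le\sigma^2km/8$ with probability at least $0.99$. The inequality $x^2\wedge h^2\ge x^2-x^4/h^2$ completes the proof. \qed

\section{Proofs of Lemmas \ref{descent} and \ref{stoch}}
\begin{proof}[Proof of Lemma \ref{descent}]
Let $\Phi_s(X)=F(X)+\frac12\|(M^s-X)_{\bar\Omega}\|_2^2$. This equals $\frac12\|Y+M^s_{\bar\Omega}-X\|_2^2+\lambda\|X\|_*$, so it is $1$-strongly convex and is minimized at $\tM^{s+1}$. Put $f_s=\Phi_s(\tM^s)$. Each entry of $M^{s+1}$ is the point of $[-a,a]$ nearest to the corresponding entry of $\tM^{s+1}$. Hence $f_{s+1}\le\Phi_s(\tM^{s+1})\le f_s$. By strong convexity,
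$$f_{s+1}+\tfrac12\|\tM^{s+1}-A\|_2^2\le F(A)+\tfrac12\|(M^s-A)_{\bar\Omega}\|_2^2 .$$
The last term equals $\frac12\|A_{\bar\Omega}\|_2^2$ for $s=0$, and is at most $\frac12\|\tM^s-A\|_2^2$ for $s\ge1$. Sum over $0\le s<t$, use $f_{s+1}\ge f_t$, and divide by $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stoch}]
Let $W$ be an $m\times m$ matrix with independent centered entries, bounded by $1$ and of variance at most $p$. By \cite[Corollary 3.12 and Remark 3.13]{BvH},
$$\mathbb P\big(\|W\|\ge3\sqrt{2pm}+u\big)\le Cme^{-cu^2}\qquad(u\ge0).$$
For $C_0$ large it follows that $\|W\|\le6\sqrt{pm}$ with probability at least $1-1/m$, and that $\bE\|W\|\le7\sqrt{pm}$. Together with Chernoff's bound for the row and column counts, this proves (i).

For (ii) we argue as in \cite{Klopp}. By symmetrization and contraction \cite{LT}, the expectation of the supremum is at most $4\rho\,\bE\|W\|$, where $W$ is $\eta$ with independent random signs attached to its entries. The supremum is a convex function of $\eta$. It is $\rho$-Lipschitz, because $\sum\phi(A_{ij})^2\le\|A\|_*^2$. By Talagrand's inequality \cite{Talagrand}, it exceeds its mean by more than $(C+u)\rho$ with probability at most $4e^{-cu^2}$. Take $u=C\sqrt{\log m}$.
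\end{proof}

\section{Proof of Proposition \ref{onestep}}
Work on the event of Lemma \ref{stoch}(i). Let $e=\mathbf 1/\sqrt m$, so that $\eta=pm\,ee^T+W$ with $\|W\|\le6\sqrt{pm}$. Let $(s,u,v)$ be the leading singular triple of $\eta=Y/a$. Then $s\ge pm/2$. From $su=\eta v$ and $sv=\eta^Tu$, the components of $u$ and $v$ orthogonal to $e$ have norm at most $12/\sqrt{pm}$. Write $v=\beta e+w$ with $w\perp e$. We may assume that $\beta\ge1/2$.

Since $p\sqrt m\ge1$, each coordinate of $sv=\eta^Tu$ is at most $2p\sqrt m+12\sqrt2\le19p\sqrt m$ in absolute value. So $\|v\|_\infty\le38/\sqrt m$.

Let $d=\eta\mathbf 1$ be the vector of row counts. Then $u$ is proportional to $d+z$, where $z=\sqrt m\,Ww/\beta$ satisfies $\|z\|_{\ell_1}\le144m$. Now $\hat Mv$ is a multiple of $u$, and $M_0v=a\beta\sqrt m\,\mathbf 1$. Thus for some real $\gamma$,
$$m^2|\hat M-M_0|_1\ge\frac{\|(\hat M-M_0)v\|_{\ell_1}}{\|v\|_\infty}\ge c\,am\,\|\gamma(d+z)-\mathbf 1\|_{\ell_1}.$$
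If $|\gamma|\le1/(4pm)$, the last norm is at least $m/4$. Otherwise it is at least
$$\frac1{4pm}\Big(\sum_{i\le m/2}|d_{2i}-d_{2i-1}|-144m\Big).$$
The terms of this sum are independent, with mean at least $c\sqrt{pm}$ and variance at most $2pm$. With probability $1-o(1)$ the expression is therefore at least $cm/\sqrt{pm}$. \qed

\end{document}
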